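# Reflexivity and the Square-Root Rate in Distributed Functional Optimization over Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of distributed functional optimization (DFO) assumes a reflexive decision space. We determine, up to a power of a logarithm, the rate at which this assumption becomes necessary. We consider $m$ agents with convex Lipschitz functionals, a bounded feasible set, and $T$ rounds on a network that is connected over windows of $B$ rounds. Local computation is unrestricted, message lengths lie between linear and subexponential in the dimension, and error bounds must be uniform over finite-dimensional subspaces.

Put $\tau=T/(mB)$. If a Banach space $\mathcal B$ is not superreflexive, every protocol on $\ell_2(\mathcal B)$ has error $\Omega(\sqrt{\log\tau/\tau})$. The rate $O(1/\sqrt T)$ on $\ell_2(\mathcal B)$ therefore forces reflexivity. However, there is a nonreflexive space $\mathcal X$ such that $\ell_2(\mathcal X)$ admits error $O(\log^{11/2}\tau/\sqrt\tau)$, although no deterministic first-order method converges uniformly there.

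The proof shows that $n$-step martingale transforms on $\mathcal X$ have norm $n^{1/2+o(1)}$, so sublinear growth of these norms does not imply reflexivity. For the summation operator we obtain the exact order $\sqrt n$, which answers a question of Wenzel.

## I. Introduction

Subgradient methods over time-varying networks were analyzed by Nedić and Ozdaglar [1], and the Euclidean theory is now sharp. For convex Lipschitz objectives, $T$ communication rounds give an error of order $1/T$, which linear-span methods cannot improve [2]–[4]. Yu, Shi, Yuan and Ho [5] moved the problem to Banach spaces, where the decision variable is a function or a measure. They obtained the rate $O(1/\sqrt T)$ for distributed mirror descent.

Their framework takes the space to be reflexive and treats this as no loss of generality. Yet its first application concerns Radon measures, which do not form a reflexive space. Is reflexivity required by the problem, or only by the method? Mirror descent does require it, because a strongly convex mirror map that is bounded on the unit ball exists only on superreflexive spaces (see [6], [7]). But an agent can do much more between two rounds than take a subgradient step.

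The question leads to martingales. Let $\beta_n$ be the largest expected norm obtained by changing the signs of the increments of an $n$-step martingale in the unit ball. Section III bounds the optimal error in terms of $\beta_n/n$, with $n$ of order $T/(mB)$. One always has $\beta_n\le 2n$, and Pisier's theorem [6] gives $\beta_n=O(n^{1-\delta})$ in every superreflexive space.

By a theorem of James [8], the finite summation operators factor uniformly through every space that is not superreflexive. Wenzel [9] asked how their martingale transform constants grow with $n$. Linear growth would have shown that $\beta_n=o(n)$ characterizes superreflexivity. We know of no earlier solution of this problem, and of no earlier nonreflexive example with $\beta_n=o(n)$. The closest results are the nonreflexive spaces of nontrivial type of James [10] and of Pisier and Xu [11], which concern independent signs.

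The contributions are as follows. All optimization statements refer to the model of Section II.

- For a nonreflexive Pisier–Xu space $\mathcal X$ we prove $\beta_n=O(\sqrt n\log^{11/2}n)$. This gives DFO error $O(\log^{11/2}\tau/\sqrt\tau)$ on all finite-dimensional subspaces of $\ell_2(\mathcal X)$ (Theorems 1 and 2).
- Every space $\mathcal B$ that is not superreflexive has $\beta_n=\Omega(\sqrt{n\log n})$. Thus no protocol attains $O(1/\sqrt T)$ on $\ell_2(\mathcal B)$, and some logarithm in the first result is unavoidable (Theorem 3).
- For conditional distributions on the line under the averaged Kolmogorov distance, the worst-case rate is exactly of order $1/\sqrt\tau$. In the plane there is no uniform rate (Theorems 4 and 5).

The reduction in Section III is assembled from known devices. It uses Bellman functions of the kind by which Kalton, Konyagin and Veselý [12] relate differences of convex functions to martingale transforms, and the pointer-chasing argument of Nisan and Wigderson [13]. Sherman's area convexity [14] is a related algorithmic idea. The main work lies in Sections IV and V.

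**Notation:** We write $[d]=\{1,\dots,d\}$ and $L=\log_2(2n)$. The letters $c,C$ denote positive absolute constants, and $\langle x,y\rangle$ is the pairing of a space with its dual. The space of square-summable sequences in $\mathcal B$ is $\ell_2(\mathcal B)$.

## II. Problem setting

Let $E$ be a $d$-dimensional subspace of a real Banach space $\mathcal B$, and let $\mathcal W$ be a compact convex subset of its unit ball. A group of $m\ge2$ agents seeks to solve
$$\min_{f\in\mathcal W}\ \mathbf J(f):=\frac1m\sum_{i=1}^m\mathbf J_i(f),$$
where only agent $i$ knows $\mathbf J_i$. In round $t$ they communicate over a directed graph $\mathcal G_t$.

**Assumption 1.** For every $k\ge0$, the union of $\mathcal G_{kB+1},\dots,\mathcal G_{(k+1)B}$ is strongly connected.

**Assumption 2.** Each $\mathbf J_i:E\to\mathbb R$ is convex and $1$-Lipschitz.

A radius $R$ and a Lipschitz constant $G$ multiply all errors by $GR$. The doubly stochastic weights assumed in [5] are not needed by our algorithm, and the network in our lower bounds has them. Throughout, $\tau=T/(mB)\ge1$.

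Fix a bandwidth $b=b(d)$ such that $b(d)\ge4md\log_2(2T)$, and $\log b(d)=o(d)$ as $d\to\infty$ with $m,T$ fixed. The results hold for every such choice.

**Definition 1.** In a *protocol*, the agents know $E,\mathcal W,m,B,T$ and their own indices. They may share random coins and compute without restriction. In each round, every agent sends $b$ bits along each outgoing edge. After $T$ rounds, agent $\ell$ outputs $\widehat f_\ell\in\mathcal W$.

The *error* is the supremum of $\max_\ell\mathbb E\,\mathbf J(\widehat f_\ell)-\min_{\mathcal W}\mathbf J$ under Assumptions 1 and 2. We write $\mathcal E_T(\mathcal B)$ for the supremum, over $E$ and $\mathcal W$, of the infimum of this error over protocols.

Discrete martingales are taken on finite probability spaces unless stated otherwise. For signs $\varepsilon_t=\pm1$, put
$$\Delta x_t=x_t-x_{t-1},\qquad Sx=\sum_{t=1}^n\varepsilon_t\Delta x_t.$$

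**Definition 2.** The constant $\beta_n(\mathcal W)$ is the supremum of $\mathbb E\|Sx\|$ over all signs and all martingales $(x_t)_{t=0}^n$ in $\mathcal W$. For the unit ball of $\mathcal B$ we write $\beta_n(\mathcal B)$.

This constant is nondecreasing in $n$. By convexity, allowing $\varepsilon_t\in[-1,1]$ does not change it. If $(y_t)$ is a martingale in the dual space for the same filtration and $c_t=\mathbb E\langle x_t,y_t\rangle$, then
$$c_t-c_{t-1}=\mathbb E\langle\Delta x_t,\Delta y_t\rangle=\mathbb E\langle\Delta x_t,y_n\rangle=\mathbb E\langle x_n,\Delta y_t\rangle.$$
Hence
$$\beta_n(\mathcal W)=\sup\sum_{t=1}^n|c_t-c_{t-1}|,\tag{1}$$
where $x$ takes values in $\mathcal W$ and $y$ in the dual unit ball. In particular, $\beta_n(\mathcal B)$ also bounds $\mathbb E\|Sy\|$.

A space is *superreflexive* if every space finitely representable in it is reflexive. We use the following criterion.

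**Lemma 1** (James [8]). *If $\mathcal B$ is not superreflexive, then for every $d$ there are $x_1,\dots,x_d$ and $y_1,\dots,y_d$, in the unit balls of $\mathcal B$ and $\mathcal B^*$, with $\langle x_i,y_j\rangle=\frac12$ for $i\le j$ and $\langle x_i,y_j\rangle=0$ for $i>j$.*

We also use two standard reductions in finite dimension.

First, a bound on $\mathbb E\|Sx\|$ for martingales in a compact convex set extends to arbitrary probability spaces, by conditioning on finite subfiltrations.

Second, a finite martingale is the restriction to integer times of a martingale $(x_s)_{0\le s\le n}$ in a Brownian filtration with an independent initial $\sigma$-field. One generates step $t$ from the Brownian increment on $[t-1,t]$. All martingales in this filtration are continuous. We put
$$S_sx=\sum_t\varepsilon_t\big(x_{t\wedge s}-x_{(t-1)\wedge s}\big).$$

The next lemma is the good-$\lambda$ argument of Burkholder and Gundy [15].

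**Lemma 2.** *Let $|\cdot|$ and $\|\cdot\|$ be norms on $\mathbb R^d$. Suppose $\mathbb E\|Sx\|\le a$ for all signs and all martingales with $|x_n|\le1$. Then every bounded continuous martingale satisfies*
$$\mathbb E\sup_{s\le n}\|S_sx\|^2\le Ca^2\,\mathbb E|x_n|^2.$$

*Proof.* Let $S^*=\sup_s\|S_sx\|$ and $x^*=\sup_s|x_s|$, and fix $\lambda>0$. Let $\sigma$ be the first time at which $\|S_sx\|\ge\lambda$. Let $A$ be the event that $\sigma\le n$ and $|x_s|<\lambda/(16a)$ up to time $\sigma$. Let $\rho$ be the first later time at which $\|S_sx\|\ge2\lambda$, or $|x_s|\ge\lambda/(16a)$, or $s=n$.

Given $A$, the process $x_{(s\vee\sigma)\wedge\rho}$ is a martingale bounded by $\lambda/(16a)$, with transform $S_\rho x-S_\sigma x$. The hypothesis and Markov's inequality give
$$\mathbb P\big(S^*\ge2\lambda,\ x^*<\lambda/(16a)\big)\le\tfrac1{16}\mathbb P(S^*\ge\lambda).$$
Integration against $2\lambda\,d\lambda$ yields $\frac14\mathbb E(S^*)^2\le\frac1{16}\mathbb E(S^*)^2+256a^2\mathbb E(x^*)^2$. Doob's inequality finishes the proof. ∎

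## III. Distributed functional splitting over general Banach spaces

Let $\mathcal U$ be the unit ball of $E^*$ and let $n=\lfloor\tau\rfloor$. For $0\le s\le2n$ define
$$\psi_s(x,y)=\sup\ \mathbb E\sum_{t=s+1}^{2n}(-1)^t\langle x_t,y_t\rangle,$$
where the supremum is over martingales in $\mathcal W\times\mathcal U$ that start from $(x,y)$ at time $s$. Mixing two martingales in their first step shows that $\psi_s$ is concave. An idle first step shows that
$$\psi_{s-1}(x,y)\ge\psi_s(x,y)+(-1)^s\langle x,y\rangle.\tag{2}$$
Put
$$\Phi_s(p,q)=\sup_{(x,y)\in\mathcal W\times\mathcal U}\big\{\langle p,y\rangle+\langle x,q\rangle+\psi_s(x,y)\big\},$$
$$\mathbf F_i(a,g)=\mathbf J_i(a)+\max_{x\in\mathcal W}\big\{\langle x,g\rangle-\mathbf J_i(x)\big\}.$$

Let $\mathcal N$ be a product of $(1/n)$-nets of $\mathcal W$ and $\mathcal U$, with at most $(1+2n)^{2d}$ points. The distributed functional splitting (DFS) algorithm starts from $p_i=0$, $q_i=0$ and runs, for $k=1,\dots,n$,
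$$\textbf{DFS}\ \left\{\begin{aligned}
(a_{i,k},g_{i,k})&\in\arg\min_{(a,g)\in\mathcal N}\big\{\mathbf F_i(a,g)+\Phi_{2k-1}(p_i-a,q_i-g)\big\},\\
(p_i,q_i)&\leftarrow(p_i-a_{i,k},\ q_i-g_{i,k}),\\
(f_k,u_1,\dots,u_m)&\in\arg\min_{f\in\mathcal W,\ u_i\in2\mathcal U,\ \sum_i u_i=0}\ \sum_i\Phi_{2k}(p_i+f,q_i+u_i),\\
(p_i,q_i)&\leftarrow(p_i+f_k,\ q_i+u_i).
\end{aligned}\right.$$

Agent $i$ computes the first line. The $m$ chosen points are then flooded through the network, which takes $(m-1)B$ rounds and fits the bandwidth. Every agent computes the remaining lines for all indices, with a common rule for ties. The output is $\widehat f=\frac1n\sum_kf_k$.

**Proposition 1.** *Under Assumptions 1 and 2, DFS has error at most $(\beta_{2n}(\mathcal W)+4)/n$.*

*Proof.* We use Fan's minimax theorem [16]: a minimum over a compact convex set commutes with a supremum over a convex set, if the function is continuous and convex in the first variable and concave in the second.

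Consider the first line, minimized over all of $\mathcal W\times\mathcal U$. Against a given $(x,y)$, choose $a=x$ and $g\in\partial\mathbf J_i(x)$. Then
$$\mathbf F_i(a,g)-\langle a,y\rangle-\langle x,g\rangle=-\langle x,y\rangle.$$
By (2), the minimum is at most $\Phi_{2k-2}(p_i,q_i)$. The objective is $2$-Lipschitz in each of $a$ and $g$, so restricting it to $\mathcal N$ costs at most $4/n$.

In the third line, against given points $(x_i,y_i)$ with averages $\bar x,\bar y$, choose $f=\bar x$ and $u_i=y_i-\bar y$. Then
$$\sum_i\big(\langle f,y_i\rangle+\langle x_i,u_i\rangle\big)=\sum_i\langle x_i,y_i\rangle.$$
By (2), the minimum is at most $\sum_i\Phi_{2k-1}(p_i,q_i)$.

Telescoping gives, for the final states,
$$\sum_{i,k}\mathbf F_i(a_{i,k},g_{i,k})+\sum_i\Phi_{2n}(p_i,q_i)\le m\big(\Phi_0(0,0)+4\big).$$
Fix $x\in\mathcal W$. We have $\mathbf F_i(a,g)\ge\mathbf J_i(a)-\mathbf J_i(x)+\langle x,g\rangle$ and $\Phi_{2n}(p,q)\ge\|p\|+\langle x,q\rangle$. The linear terms cancel because $\sum_iq_i=-\sum_{i,k}g_{i,k}$. Since $p_i=\sum_k(f_k-a_{i,k})$, Assumption 2 gives $\sum_k\mathbf J_i(a_{i,k})+\|p_i\|\ge n\mathbf J_i(\widehat f)$. Therefore
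$$n\big(\mathbf J(\widehat f)-\mathbf J(x)\big)\le\Phi_0(0,0)+4.$$
Finally, $\Phi_0(0,0)=\sup\sum_k(c_{2k}-c_{2k-1})\le\beta_{2n}(\mathcal W)$ by (1). ∎

For the converse, equip $E^N$ with the norm $\big(\frac1N\sum_j\|x^j\|^p\big)^{1/p}$, where $p\in\{1,2\}$, and with the pairing $\frac1N\sum_j\langle x^j,y^j\rangle$.

**Proposition 2.** *Let $n$ be the least odd integer with $n\ge4\tau+1$, so that $n\le7\tau$. For all sufficiently large $N$, every protocol on $\mathcal W^N$ has error at least $\beta_n(\mathcal W)/(96n)$.*

*Proof.* We may assume $\beta_n(\mathcal W)>0$.

*Step 1: equal increments.* Take a pair of martingales attaining at least half the supremum in (1). Insert idle steps to obtain a pair of length $2n$ with
$$\alpha:=\sum_t(-1)^t(c_t-c_{t-1})\ge\beta_n(\mathcal W)/2.$$
Extend it constantly to all integer times. Draw $k$ independently and uniformly from $\{1-n,\dots,2n\}$, reveal it at time $0$, and consider $(x_{t+k},(-1)^ky_{t+k})$ for $0\le t\le n$. This pair satisfies
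$$c_t-c_{t-1}=(-1)^t\gamma,\qquad \gamma=\frac{\alpha}{3n}\ge\frac{\beta_n(\mathcal W)}{6n}.$$
Thus $c_t=c_0$ for even $t$, and $c_t=c_0-\gamma$ for odd $t$.

*Step 2: the functionals.* Take an $M$-ary tree of depth $n$, with $M\ge8/\gamma$. Run the pair down the tree, continuing conditionally independently at the children of each node. Doing this $N$ times independently attaches $x_v\in\mathcal W^N$ and $y_v\in\mathcal U^N$ to each leaf $v$.

If the last common node of leaves $u,v$ has depth $s$, then $\mathbb E\langle x_u,y_v\rangle=c_s$. By Hoeffding's inequality, we can fix an outcome with $|\langle x_u,y_v\rangle-c_s|\le\gamma/8$ for all $u,v$, provided that
$$2M^{2n}\exp(-N\gamma^2/128)<1.\tag{3}$$

Alice receives a uniformly random pointer to a child at each internal node of even depth. Bob receives one at each internal node of odd depth. All pointers are independent. Following them from the root gives a path $u_0,\dots,u_n$. For a node $w$ of depth $n-1$, let $\bar y_w$ be the average of $y_v$ over its children. Define
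$$\mathbf A(x)=\max_v\langle x,y_v\rangle,\qquad\mathbf B(x)=\max_w\big(-\langle x,\bar y_w\rangle\big).$$
Here $v$ ranges over the leaves whose paths obey Alice's pointers, and $w$ over the nodes of depth $n-1$ whose paths obey Bob's. Both functionals are convex and $1$-Lipschitz.

A path obeying Alice can leave the true path only at a node of odd depth, and a path obeying Bob only at a node of even depth. Hence
$$\mathbf A(x_{u_n})\le c_0-\gamma+\tfrac\gamma8,\qquad\mathbf B(x_{u_n})\le-c_0+\tfrac\gamma8+\tfrac2M.$$
The term $2/M$ accounts for the child $u_n$ of $u_{n-1}$. It follows that
$$\min(\mathbf A+\mathbf B)\le-\gamma/2,\qquad(\mathbf A+\mathbf B)(x)\ge\langle x,y_{u_n}-\bar y_{u_{n-1}}\rangle\ \text{ for all }x.\tag{4}$$

*Step 3: the network.* Use an undirected path whose edges are active, with weights $1/3$, in rounds divisible by $B$. Give $\mathbf A$ to the first $\lceil m/4\rceil$ agents, $\mathbf B$ to the last $\lceil m/4\rceil$, and $0$ to the others. The two groups are at distance $h\ge m/4$.

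Divide time into phases of $hB$ rounds. Then $n-1$ phases cover all $T$ rounds. Fix the coins. What one group sends out during a phase depends only on its own pointers and on what both groups sent in earlier phases. We thus have a two-party protocol with $n-1$ simultaneous exchanges of at most $mb$ bits per party. The output $\widehat f_m$ depends only on the transcript and on Bob's pointers.

*Step 4: the last pointer.* Let $Z_k$ consist of the first $k$ exchanges and the node $u_k$. Each value of $Z_k$ defines a product set of inputs, so the two inputs are independent given $Z_k$. Let $\delta_k$ be the expected total variation distance between the law of the pointer at $u_k$, given $Z_k$, and the uniform law. Then $\delta_0=0$.

Suppose that Bob owns $u_k$; the other case is symmetric. Let $Z'$ be $Z_k$ together with Alice's next message. Its entropy is at most $\Lambda=n(2mb+\ln M)$ nats. For a child $v$ of $u_k$, let $\theta_v$ be the distance from uniform of Alice's pointer at $v$, given $Z'$. Relative entropy with respect to a product measure is superadditive, so Pinsker's inequality gives $2\,\mathbb E\sum_v\theta_v^2\le\Lambda$.

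Passing from $Z_k$ to $Z'$ does not change the law of Bob's input. Passing from $Z'$ to $Z_{k+1}$ does not change the law of Alice's. Therefore
$$\delta_{k+1}=\mathbb E\,\theta_{u_{k+1}}\le\delta_k+\mathbb E\frac1M\sum_v\theta_v\le\delta_k+\sqrt{\Lambda/(2M)}.$$

For fixed $n,m,\gamma$, some $M=O(b)$ gives $\delta_{n-1}\le\gamma/8$. Then $\log M=o(N)$, so (3) holds for large $N$.

The last pointer is Alice's, and it is independent of $\widehat f_m$ given $Z_{n-1}$. By (4),
$$\mathbb E(\mathbf A+\mathbf B)(\widehat f_m)\ge-2\delta_{n-1}\ge-\gamma/4.$$
Since $\mathbf J=\frac{\lceil m/4\rceil}{m}(\mathbf A+\mathbf B)$, the expected error is at least $\gamma/16$. Averaging over the coins completes the proof. ∎

## IV. Distributed functional optimization over a nonreflexive space

For a finitely supported $f:\mathbb Z\to\mathbb R$, let $\operatorname{var}(f)=\sum_x|f(x)-f(x-1)|$ and
$$K_N(f)=\sup\sum_{i=1}^N|f(b_i)-f(a_i)|,\qquad V(f)=\sup\Big(\sum_i|f(b_i)-f(a_i)|^2\Big)^{1/2}.$$
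The suprema run over $a_1\le b_1\le a_2\le b_2\le\cdots$, with any finite number of pairs in the case of $V$. Let $\mathcal X$ be the completion under the norm
$$\|f\|_{\mathcal X}^2=\sum_{k\ge0}2^{-k}K_{2^k}(f)^2.$$
Up to equivalence, this is the real interpolation norm with parameters $(\frac12,2)$ between bounded variation and $\ell_\infty$, studied in [11]. We use only the displayed formula.

The space $\mathcal X$ is not reflexive. Indeed, $\|f\|_\infty\le\|f\|_{\mathcal X}\le\sqrt2\operatorname{var}(f)$. Thus the vectors $\mathbf 1_{[j]}$ are bounded, and the coordinates of each element of $\mathcal X$ tend to zero. A weak cluster point of these vectors would have coordinate $1$ at every positive integer, which is impossible.

We also have
$$K_N(f)\le\sqrt N\,V(f),\qquad V(f)\le\|f\|_{\mathcal X}.\tag{5}$$
For the second inequality, sort the increments by decreasing size. Those of rank $2^k$ to $2^{k+1}-1$ are at most $2^{-k}K_{2^k}(f)$.

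The first estimate treats sequences of bounded variation. Its key point is that the correlation between the conditional ranks of a random point at two times decreases in the later time.

**Proposition 3.** *If $(\mu_t)$ is a martingale of probability vectors on $[d]$ with distribution functions $F_t$, then $\mathbb E\|SF\|_\infty\le6\sqrt n$. Likewise, $\mathbb E\|Sf\|_\infty\le6\sqrt n$ for every martingale of finitely supported sequences with $\operatorname{var}(f_n)\le1$.*

*Proof.* Let $(\nu_t)$ be another martingale of probability vectors. Put
$$\lambda_t=\frac{\mu_t+\nu_t}2,\qquad\varphi_t(x)=\sum_y\operatorname{sign}(x-y)\lambda_t(y).$$
Each $\varphi_t$ is nondecreasing, with values in $[-1,1]$. For random functions on $[d]$, use the semidefinite inner product $(u,v)=\mathbb E\sum_xu(x)v(x)\lambda_n(x)$.

For $s\le t$, conditioning at time $t$ and symmetrizing in $x,y$ gives
$$\Gamma(s,t):=(\varphi_s,\varphi_t)=\tfrac12\mathbb E\sum_{x,y}|\varphi_s(x)-\varphi_s(y)|\lambda_t(x)\lambda_t(y)=\mathbb E\int_{-1}^1\pi_t(z)\big(1-\pi_t(z)\big)\,dz,$$
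where $\pi_t(z)=\lambda_t\{x:\varphi_s(x)\le z\}$. For $t\ge s$, the process $\pi_t(z)$ is a martingale. By concavity, $\Gamma(s,t)$ is nonincreasing in $t$, and it lies in $[0,\frac12]$.

Consequently $(\Delta\varphi_t,\Delta\varphi_t)\le1$, and
$$\sum_{t>s}|(\Delta\varphi_s,\Delta\varphi_t)|\le\sum_{t>s}\big(|\Gamma(s,t)-\Gamma(s,t-1)|+|\Gamma(s-1,t)-\Gamma(s-1,t-1)|\big)\le1.$$
Thus $(S\varphi,S\varphi)\le3n$ for all signs.

Let $\omega(\mu,\nu)=\sum_{x,y}\operatorname{sign}(x-y)\mu(x)\nu(y)$. Since $\omega(\mu,\mu)=0$,
$$w_t:=\mathbb E\,\omega(\mu_t,\nu_t)=2\,\mathbb E\,\omega(\mu_t,\lambda_t)=2\,\mathbb E\sum_x\varphi_t(x)\mu_n(x).$$
As $\mu_n\le2\lambda_n$, the Cauchy–Schwarz inequality gives $\sum_t|w_t-w_{t-1}|\le2\sqrt{6n}\le5\sqrt n$.

Now
$$\sum_yF_t(y)\nu_t(y)=\tfrac12\Big(1-\omega(\mu_t,\nu_t)+\sum_x\mu_t(x)\nu_t(x)\Big).$$
By orthogonality of martingale increments in $\ell_2$, the expectation of the last sum has total variation at most $1$ in $t$. Hence $\big|\mathbb E\sum_ySF(y)\nu_n(y)\big|\le3\sqrt n$.

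Take $\nu_n$ to be the point mass at a maximizer of $SF$, and then at a minimizer. Since $SF(d)=0$, adding the two bounds proves the first claim.

For the second claim, the positive and negative parts of the increments of $2f_n$ have the same mass, which is at most $1$. Add the missing mass to both at one point. This writes $2f_n$ as a difference of two distribution functions, and we apply the first claim to their conditional expectations. ∎

For a bounded sequence of variation $N$, Proposition 3 gives $N\sqrt n$, whereas we need about $\sqrt{Nn}$. The next two results provide this gain.

**Lemma 3.** *If $f$ is supported in a finite interval $I$ and $N\ge1$ is an integer, there is $g$ supported in $I$ with $\operatorname{var}(g)\le2K_N(f)$ and $\|f-g\|_\infty\le K_N(f)/N$.*

*Proof.* Scan $I$ from the left, starting with the stored value $0$. Replace the stored value by $f(x)$ whenever the two differ by more than $K_N(f)/N$, and let $g(x)$ be the stored value. There are fewer than $N$ replacements, so their total size is at most $K_N(f)$. Returning to $0$ after $I$ costs at most as much again. ∎

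**Proposition 4.** *Let $\|\cdot\|$ be either $\|\cdot\|_\infty$ or $V$, and let $a\ge1$. Suppose that for every $j\le n$, each transform of a $j$-step martingale with $\operatorname{var}(f_j)\le1$ satisfies $\mathbb E\|Sf\|\le a\sqrt j$.*

*If $\|f_n\|_\infty\le1$ and $\operatorname{var}(f_n)\le N$, where $N\ge1$, then on an enlarged probability space*
$$Sf=h+e,\qquad\mathbb E\|h\|^2\le Ca^2nNL^4,\qquad\|e\|_\infty\le CL/n.$$

*Proof.* We may assume that all values are supported in $[d]$. Pass to continuous time, keep $f_s$ constant on $[n,n+1]$, and set $\varepsilon_0=\varepsilon_{n+1}=0$. Let $k_0=\lceil\log_2(2n^2)\rceil$. We cut space and time into an expected number $O(NL)$ of cells, on each of which $f$ is close to a sequence of variation $O(L)$.

*Step 1: marks.* For a finite set $P\subset\mathbb Z$, let $\ell(P,f)$ be the sum of $|f(z')-f(z)|$ over consecutive points $z<z'$ of $P$. Call $f$ *$\eta$-monotone* on an interval if either $f(v)-f(u)>-\eta$ for all $u\le v$ in it, or $f(v)-f(u)<\eta$ for all such $u,v$.

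Suppose this fails on $[z,z']$. Then there is a step of size at least $\eta$ whose sign is opposite to that of $f(z')-f(z)$, with either sign allowed if that difference is zero. Adding its two endpoints to $\{z,z'\}$ increases $\ell$ by at least $2\eta$.

For each $k\in[k_0]$, maintain a set of marks $\mathcal M^k$, initially $\{0,d+1\}$. Whenever $f_s$ fails to be $2^{-k}$-monotone between two consecutive marks, insert such a pair, and repeat until no failure remains. There are at most $d$ insertions, and they occur at stopping times.

Between insertions, $\ell(\mathcal M^k,f_s)$ is a convex function of a martingale. Each insertion raises it by at least $2^{1-k}$, and it never exceeds $N$. By optional stopping, the expected number of inserted marks is at most $2^kN$.

Give each inserted mark of $\mathcal M^k$ the weight $2^{-k}$. Each point then carries total weight less than $1$, and the expected weight of all marks is at most $k_0N$.

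*Step 2: intervals of small weight.* Suppose that an interval $I\subset[d]$ has weight at most $2$ at time $s$. We claim that
$$K_{2^{k_0}}(f_s\mathbf 1_I)\le CL.\tag{6}$$

Let $P_k$ consist of the endpoints of $I$ and the points of $\mathcal M^1,\dots,\mathcal M^k$ in $I$. Then $|P_k|\le2^{k+2}$, and $f_s$ is $2^{-k}$-monotone between consecutive points of $P_k$. The variation along a finite sequence is its net change in one direction plus twice its steps in the other. Therefore
$$\ell(P,f_s)\le\ell(P_k,f_s)+2^{1-k}|P|\qquad\text{whenever }P_k\subset P\subset I.$$
We have $\ell(P_1,f_s)\le16$, and the display gives $\ell(P_{k+1},f_s)\le\ell(P_k,f_s)+16$. Adding any $2^{k_0+1}$ points of $I$ to $P_{k_0}$ costs at most $12$. The jumps of $f_s\mathbf 1_I$ at the ends of $I$ cost at most $2$. This proves (6).

*Step 3: cells.* An interval of weight $w$ can be split greedily into at most $2w+1$ intervals of weight at most $1$. Split $[d]$ in this way at time $0$, and call the pieces *cells*.

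For a cell $I$ born at an integer time $\sigma$, let $\rho>\sigma$ be the first time its weight exceeds $2$. Set $\rho=n+1$ if this never happens, and put $\bar\rho=\lceil\rho\rceil$. If $\bar\rho\le n$, split $I$ greedily into new cells at time $\bar\rho$.

A cell that is split at weight $w>2$ has gained weight at least $w-1$ during its life, and it has at most $2w+1\le5(w-1)$ children. Each mark is gained by at most one cell. The expected total number of cells is therefore at most
$$1+5k_0N\le CNL.\tag{7}$$

For each $x\in[d]$, the lifetimes $[\sigma,\bar\rho]$ of the cells containing $x$ tile $[0,n+1]$. For a cell $Q=(I,\sigma)$, put
$$H_Q(u)=\varepsilon_\sigma u_\sigma+S_\rho u-S_\sigma u-\varepsilon_{\bar\rho}u_\rho.$$
Since $S_{\bar\rho}f-S_\rho f=\varepsilon_{\bar\rho}(f_{\bar\rho}-f_\rho)$, telescoping at each point gives
$$Sf=\sum_QH_Q(f\mathbf 1_I).$$

*Step 4: one cell.* Condition on the birth of a given cell $I$ at a given integer time $\sigma$. This event is determined at time $\sigma$. Inequality (6) holds on $[\sigma,\rho)$, and by continuity also at $\rho$. Lemma 3 writes $f_\rho\mathbf 1_I=u_\rho+v_\rho$, where both terms are supported in $I$ and
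$$\operatorname{var}(u_\rho)\le CL,\qquad\|v_\rho\|_\infty\le CL/n^2.$$
Their conditional expectations are continuous martingales $u_s,v_s$ with the same bounds, and $u_s+v_s=f_{s\wedge\rho}\mathbf 1_I$ for $s\ge\sigma$.

Put $h_Q=H_Q(u)$, $e_Q=H_Q(v)$ and $t_Q=\bar\rho-\sigma\ge1$. Then $\|e_Q\|_\infty\le Ct_QL/n^2$. By the tiling, $e=\sum_Qe_Q$ satisfies $\|e\|_\infty\le CL/n$.

The hypothesis and Lemma 2 give, for every $j\ge0$,
$$\mathbb E\sup_{\sigma\le s\le(\sigma+2^j)\wedge(n+1)}\|S_su-S_\sigma u\|^2\le Ca^22^jL^2.$$
There are $O(L)$ dyadic ranges for $t_Q$. The two endpoint terms in $h_Q$ have norm at most $CL$. Hence, conditionally on the birth of $Q$,
$$\mathbb E\big[\|h_Q\|^2/t_Q\big]\le Ca^2L^3.\tag{8}$$

*Step 5: summation.* Let $h=\sum_Qh_Q$. The cells containing either of two given points $x,y$ have total lifetime at most $2(n+1)$. By Cauchy–Schwarz,
$$|h(y)-h(x)|^2\le2(n+1)\sum_Q\frac{|h_Q(y)-h_Q(x)|^2}{t_Q}.$$
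For $V$, sum this over a family of pairs. For $\|\cdot\|_\infty$, take $x=0$. In both cases,
$$\|h\|^2\le2(n+1)\sum_Q\frac{\|h_Q\|^2}{t_Q}.$$
Now (7) and (8) complete the proof. ∎

We apply Proposition 4 twice, with a duality step in between.

**Proposition 5.** *Let $N,N'\ge1$ be integers. If $\|f_n\|_\infty\le1$ and $\operatorname{var}(f_n)\le N$, then*
$$\mathbb E\,K_{N'}(Sf)\le C\sqrt{nNN'}\,L^{9/2}.$$

*Proof.* Propositions 3 and 4, with the supremum norm, give
$$\mathbb E\|Sg\|_\infty\le C\sqrt{nM}\,L^2\qquad\text{if }\|g_n\|_\infty\le1,\ \operatorname{var}(g_n)\le2M,\ M\ge1.\tag{9}$$

Let $(u_t)$ be a martingale with $\operatorname{var}(u_n)\le1$, and write $\nabla u(x)=u(x)-u(x-1)$. Choose the intervals and signs that attain $K_M(Su)$. This gives a random sequence $g_n=\sum_i\pm\mathbf 1_{(a_i,b_i]}$, which satisfies the conditions in (9), such that $K_M(Su)=\sum_xg_n(x)\nabla Su(x)$. Let $g_t$ be its conditional expectations. Moving the transform to $g$ yields
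$$\mathbb E\,K_M(Su)=\mathbb E\sum_xSg(x)\nabla u_n(x)\le C\sqrt{nM}\,L^2.$$
By Lemma 2, $\mathbb E\,K_M(Su)^2\le CnML^4$. Also $K_M(Su)\le2n$. Thus (5) gives
$$\mathbb E\,V(Su)^2\le\sum_{k\ge0}\min\{CnL^4,\ 4n^22^{-k}\}\le CnL^5.$$

This holds for every $n$, so Proposition 4 applies to $V$ with $a=CL^{5/2}$. It gives $Sf=h+e$ with $\mathbb E\,V(h)^2\le CnNL^9$. By (5),
$$\mathbb E\,K_{N'}(Sf)\le C\sqrt{nNN'}\,L^{9/2}+CN'L/n.$$
If $N'\le n^2N$, then $N'/n\le\sqrt{NN'}$ and the claim follows. Otherwise, $K_{N'}(Sf)\le\operatorname{var}(Sf)\le2nN\le2\sqrt{NN'}$. ∎

**Theorem 1.** *For all signs and every martingale $(f_t)_{t=0}^n$ in the nonreflexive space $\mathcal X$,*
$$\big(\mathbb E\|Sf\|_{\mathcal X}^2\big)^{1/2}\le C\sqrt n\,\log^{11/2}(2n)\,\big(\mathbb E\|f_n\|_{\mathcal X}^2\big)^{1/2}.$$

*Proof.* By density, assume that all values are supported in one finite interval. Apply Lemma 3 to $f_n$ with $N=2^k$ to obtain $g^k$. Put $g^{-1}=0$ and $f_n^k=g^k-g^{k-1}$, so that $f_n=\sum_{k\ge0}f_n^k$. In the norm $|f|_k=\max\{2^k\|f\|_\infty,\operatorname{var}(f)\}$, Lemma 3 gives
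$$|f_n^k|_k\le4K_{2^k}(f_n).$$

Let $(f_t^k)$ be the martingale with terminal value $f_n^k$, and write $\|\cdot\|_2$ for the $L_2$ norm of a random variable. Proposition 5 and Lemma 2 give
$$\|K_{2^l}(Sf^k)\|_2\le C\sqrt n\,L^{9/2}\,2^{(l-k)/2}\,\big\||f_n^k|_k\big\|_2.$$
Since $K_{2^l}(f)\le2\min\{2^{l-k},1\}|f|_k$, the triangle inequality also bounds the left side by $4n\min\{2^{l-k},1\}\big\||f_n^k|_k\big\|_2$.

Put $\alpha_k=2^{-k/2}\|K_{2^k}(f_n)\|_2$, so that $\sum_k\alpha_k^2=\mathbb E\|f_n\|_{\mathcal X}^2$. The two bounds imply
$$2^{-l/2}\|K_{2^l}(Sf)\|_2\le C\sum_k\min\big\{\sqrt n\,L^{9/2},\ n2^{-|k-l|/2}\big\}\,\alpha_k.$$
The sum of this convolution kernel over $k-l\in\mathbb Z$ is at most $C\sqrt n\,L^{11/2}$. Young's inequality on $\ell_2$ finishes the proof. ∎

**Theorem 2.** *Under Assumptions 1 and 2, DFS achieves*
$$\mathcal E_T(\mathcal X)\le\mathcal E_T(\ell_2(\mathcal X))\le C\,\frac{\log^{11/2}(2\tau)}{\sqrt\tau}.$$

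*Proof.* The squared inequality of Theorem 1 adds over the coordinates of $\ell_2(\mathcal X)$. Hence $\beta_n(\ell_2(\mathcal X))\le C\sqrt n\,L^{11/2}$, and Proposition 1 applies. ∎

## V. Lower bounds over spaces that are not superreflexive

We use one dyadic martingale. Let $n$ be even, let $D=2^n$, and let $Z$ be uniform on $[D]$. Let $I_t$ be the dyadic block of size $2^{n-t}$ containing $Z$, and put $R_t=I_{t-1}\setminus I_t$. Write $\upsilon_A$ for the uniform probability vector on $A$.

Then $\mu_t=\upsilon_{I_t}$ is a martingale, and $\upsilon_{R_t}=\mu_{t-1}-\Delta\mu_t$. Therefore
$$w_k:=\upsilon_{R_{2k}}-\upsilon_{R_{2k-1}}=2\Delta\mu_{2k-1}-\Delta\mu_{2k},\qquad k\le n/2.\tag{10}$$

Call $k$ *good* if $R_{2k-1}$ and $R_{2k}$ lie on opposite sides of $Z$. The number $p$ of good indices is binomial with parameters $n/2$ and $1/2$. Thus $p\ge n/4$ with probability at least $1/2$. Up to signs and renumbering, the good vectors are $\upsilon_{A_k}-\upsilon_{A'_k}$, where
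$$A_1<\dots<A_p<Z<A'_p<\dots<A'_1.\tag{11}$$

The next proof uses Ramsey's theorem as in Brunel and Sucheston [17]. The logarithm comes from testing a triangular matrix against the Hilbert matrix, as in Kwapień and Pełczyński [18]. See [19] for related logarithmic estimates in nonreflexive spaces.

**Theorem 3.** *If $\mathcal B$ is not superreflexive, then*
$$\beta_n(\mathcal B)\ge c\sqrt{n\log(2n)},\qquad\mathcal E_T(\ell_2(\mathcal B))\ge c\sqrt{\frac{\log(2\tau)}\tau}.$$
*In particular, if $\mathcal E_T(\ell_2(\mathcal B))=O(1/\sqrt T)$ for some fixed $m$ and $B$, then $\mathcal B$ is superreflexive.*

*Proof.* Write $\beta=\beta_n(\mathcal B)$. Since $\beta\ge1$ and $\beta_n$ is monotone, we may assume that $n\ge8$ is even.

Take a long system from Lemma 1. For an index set $P=\{i_1<\dots<i_D\}$ and $v\in\mathbb R^D$, put $x_P(v)=\sum_sv(s)x_{i_s}$, and define $y_P(v)$ in the same way. Color $P$ by the integer parts of $\|x_P(v)\|$ and $\|y_P(v)\|$, for all the finitely many vectors $v=\sum_{k\text{ good}}\pm w_k$ that arise from some value of $Z$.

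The number of colors depends only on $n$. Ramsey's theorem gives $2D$ indices whose $D$-element subsets all have the same color. We work within these indices, so changing $P$ changes each recorded norm by at most $1$.

Fix $P$, and let $r_k$ be independent random signs. By (10) and the remark after (1),
$$\mathbb E_Z\mathbb E_r\Big[\Big\|x_P\Big(\sum_kr_kw_k\Big)\Big\|+\Big\|y_P\Big(\sum_kr_kw_k\Big)\Big\|\Big]\le4\beta.$$
Fix a value of $Z$ for which $p\ge n/4$ and the inner expectation is at most $8\beta$. Deleting the indices that are not good does not increase this expectation.

Now split the $2D$ indices into $P'=\{i_s\}$ and $P''=\{j_s\}$ in the order
$$i_1<j_1<\dots<i_Z<j_Z<i_{Z+1}<\dots<i_D<j_{Z+1}<\dots<j_D.$$
Put $\xi_k=x_{P'}(\upsilon_{A_k}-\upsilon_{A'_k})$ and $\eta_k=y_{P''}(\upsilon_{A_k}-\upsilon_{A'_k})$. Both $\sum_kr_k\xi_k$ and $\sum_kr_k\eta_k$ have expected norm at most $8\beta+1$. By Kahane's inequality, which compares the $L_1$ and $L_2$ norms of such sums, their $L_2$ norms are at most $C\beta$.

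Each $y_{j_s}$ with $s>Z$ equals $\frac12$ on all $x_{i_u}$, so it annihilates every $\xi_k$. Each $y_{j_s}$ with $s\le Z$ equals $\frac12$ on $x_{i_u}$ when $u\le s$, and $0$ otherwise. By (11),
$$\langle\xi_k,\eta_l\rangle=\tfrac12\quad(k<l),\qquad\langle\xi_k,\eta_l\rangle=0\quad(k>l).$$

Hilbert's inequality says that the matrix with $H_{kl}=1/(\pi(l-k))$ and $H_{kk}=0$ has operator norm at most $1$. Hence there are jointly Gaussian standard vectors $g,g'\in\mathbb R^p$ with $\mathbb Eg_kg'_l=H_{kl}$. Their sign vectors $r,r'$ are each uniform, and $\mathbb Er_kr'_l=\frac2\pi\arcsin H_{kl}$. By Cauchy–Schwarz,
$$C\beta^2\ge\mathbb E\Big\langle\sum_kr_k\xi_k,\ \sum_lr'_l\eta_l\Big\rangle\ge\frac1{\pi^2}\sum_{k<l}\frac1{l-k}\ge c\,p\log p.$$
This proves the first inequality.

For the second, take $n$ as in Proposition 2, and choose a finite-dimensional $E\subset\mathcal B$ with $\beta_n(E)\ge\beta_n(\mathcal B)/2$. With its quadratic mean norm, $E^N$ is isometric to a subspace of $\ell_2(\mathcal B)$. Proposition 2 gives the result. ∎

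The next proposition explains why Theorem 2 needs local work that grows with the dimension. It uses a resisting oracle in the manner of Nemirovski and Yudin [20].

**Proposition 6.** *Let $\mathcal B$ be a space that is not superreflexive, and let $Q\ge1$. There is a finite-dimensional $E\subset\mathcal B$ with the following property. Every deterministic method that minimizes over the unit ball of $E$, using values and subgradients at $Q$ points of that ball, has error at least $1/5$ on some convex $1$-Lipschitz functional.*

*Proof.* Let $\eta=1/(50(Q+1))$. Let $E$ be the span of the vectors $x_i$ in a sufficiently long system from Lemma 1. Treat the output as query $Q+1$.

At the $k$-th query $z_k$, use the pigeonhole principle to keep a fraction at least $1/\lceil2/\eta\rceil$ of the remaining indices on which $\langle z_k,y_j\rangle$ varies by at most $\eta$. Remove their least element $j^-$ and their greatest element $j^+$. Let $\phi_k$ be whichever of $\langle\cdot,y_{j^-}\rangle$ and $\frac12-\langle\cdot,y_{j^+}\rangle$ is larger at $z_k$. Answer the query according to $\max_{l\le k}(\phi_l-2l\eta)$.

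We have $\phi_k(z_k)\ge\frac14-\frac\eta2$, and $\phi_l(z_k)\le\phi_k(z_k)+\eta$ for all $l>k$. The answers therefore agree with the final functional $\mathbf J=\max_{l\le Q+1}(\phi_l-2l\eta)$, and $\mathbf J(z_{Q+1})\ge1/5$. If $i$ is a surviving index, every $\phi_l$ vanishes at $x_i$, so $\mathbf J(x_i)\le0$. ∎

Giving this functional to every agent extends the conclusion to deterministic distributed methods with $Q$ such queries in total.

## VI. Typical scenarios

### A. Distributed functional optimization over measures on the line

Let $\mathcal P_d$ be the probability measures on $d$ points of the line, with the Kolmogorov norm
$$\|\mu\|=\max_y\Big|\sum_{x\le y}\mu(x)\Big|.$$
When learning a conditional distribution over $N$ contexts, the decision variable lies in $\mathcal P_d^N$. We give it the average of the $N$ Kolmogorov norms.

**Theorem 4.** *Under Assumptions 1 and 2, DFS has error at most $C/\sqrt\tau$ on $\mathcal P_d^N$ for all $d$ and $N$. If $d\ge2^{7\tau}$ and $N$ is sufficiently large, every protocol has error at least $c/\sqrt\tau$.*

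*Moreover, let $\Sigma:\ell_1\to\ell_\infty$ map a sequence to its partial sums. The best constant in*
$$\big(\mathbb E\|\Sigma Sx\|_\infty^2\big)^{1/2}\le C_n\big(\mathbb E\|x_n\|_1^2\big)^{1/2}$$
*satisfies $c\sqrt n\le C_n\le C\sqrt n$, both for dyadic martingales and for general martingales of length $n$.*

*Proof.* Averaging Proposition 3 over the contexts gives $\beta_n(\mathcal P_d^N)\le6\sqrt n$. Proposition 1 then gives the upper bound on the error.

In (10), the distribution function of $w_k$ at $Z$ equals $\pm1$ if $k$ is good and $0$ otherwise. Khintchine's inequality yields
$$2\beta_n(\mathcal P_{2^n})\ge\mathbb E\Big|\sum_{k\text{ good}}r_k\Big|\ge c\sqrt n.$$
Odd $n\ge3$ follow by monotonicity, and $n=1$ is immediate. Proposition 2 gives the lower bound on the error. The example is dyadic, so it also gives $C_n\ge c\sqrt n$.

Finally, the partial sums of $x\in\ell_1^d$, cut off after $d$, have variation at most $2\|x\|_1$. Proposition 3, Lemma 2 and density give $C_n\le C\sqrt n$. ∎

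The last assertion answers the question of [9].

### B. Distributed functional optimization over measures in the plane

Now take probability measures on $[d]^2$, normed by $\max_{y,y'}|\mu([y]\times[y'])|$, and again average the norm over $N$ contexts.

**Theorem 5.** *If $d\ge2^{7\tau}$ and $N$ is sufficiently large, every protocol for this problem has error at least an absolute constant $c>0$. The same holds with the total variation norm in place of the Kolmogorov norm.*

*Proof.* Let $Z$ be uniform on $[2^n]$, with its binary digits revealed from the most significant one. Obtain $Z'$ by flipping the digits in odd positions. Let $x_n$ be the point mass at $(Z,Z')$, and put
$$y_n(z,z')=\tfrac19\operatorname{sign}(z-Z)\operatorname{sign}(z'-Z').$$
The function $9y_n$ is a signed sum of nine quadrant indicators, so $y_n$ has dual norm at most $1$.

The number $c_t$ is the expected pairing of $x_n$ and $y_n$ taken from two independent continuations of the first $t$ digits. These first differ at digit $j>t$ with probability $2^{t-j}$, and the pairing is then $(-1)^j/9$. Hence
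$$c_t=\frac19\sum_{j=t+1}^n(-1)^j2^{t-j}.$$
For $t<n$ these numbers alternate in sign and have size at least $1/36$. By (1), $\beta_n\ge n/36$, and Proposition 2 applies. Since $|y_n|\le1$, the same pair works for total variation. ∎

Thus a guarantee for general convex sets of probability measures in total variation, the setting of [5, Section V], must depend on a further quantity, such as a divergence between the starting point and the optimum.

## VII. Conclusion

For error bounds that are uniform over finite-dimensional subspaces of $\ell_2(\mathcal B)$, the rate $O(1/\sqrt T)$ forces $\mathcal B$ to be superreflexive. A rate slower by a power of $\log T$ does not even force reflexivity. For conditional distributions on the line under the averaged Kolmogorov distance, the square-root rate is exact.

Two limitations remain. The best power of the logarithm for a nonreflexive space lies between $1/2$ and $11/2$, and we have not determined it. Also, DFS establishes a bound on communication only; we make no claim that its local steps can be computed efficiently.
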